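# Detecting subgroup bias with tolerance is computationally as hard as correcting it

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational study is benchmarked against a randomized trial in the hope that checking its subgroup estimates takes fewer trial patients than producing new ones. We show that, once the check allows a tolerance, the saving is at most logarithmic. This holds for every family of subgroups, and also when both tasks must be done in polynomial time. Given black-box access to a test that uses $n$ patients and works for every covariate distribution, we efficiently construct a calibrated estimator of the bias that is accurate across subgroups. At fixed accuracy, the estimator needs $O(n\log n)$ patients if the tolerance is positive and $O(n^{3/2})$ if it is zero. Both orders are optimal. It follows that any such efficient test of exact agreement can be made tolerant by raising its sample size to the power $3/2$. If one-way functions exist, this exponent cannot be lowered, even in a problem where tolerance has no statistical cost.

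## 1 Introduction

Randomized trials are usually too small to estimate treatment effects in all the subgroups that matter clinically. Observational studies are large enough, but their estimates may be biased. Benchmarking divides the work: the observational study supplies the estimates, and the trial only checks them.

De Bartolomeis, Abad, Donhauser and Yang [1] argue that such a check needs two properties. It should accept bias too small to affect decisions (*tolerance*), and it should detect bias confined to a small subgroup (*granularity*). Without tolerance, there is a granular kernel test with a closed-form statistic [2]. The test of [1] has both properties, but it fits a model of the whole bias function by non-convex optimization.

This raises two questions. Must a test with tolerance and granularity estimate the bias? And how much does tolerance cost if the test has to run in polynomial time? Information-theoretic lower bounds cannot settle either question, because efficient estimation may need far more data than unrestricted estimation [3, 4]. The best general reduction known to us, due to Kothari and Livni [5], turns an $n$-sample test into a learner with $O(n^3)$ samples. It leaves room for testing to be polynomially cheaper.

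We answer both questions for tests that make no assumption on the covariate distribution.

- We convert any $n$-patient test with tolerance $\delta$ into an estimator of the bias that uses $O(\min\{n^{3/2},\,\delta^{-2}n\log n\})$ patients. The conversion runs in polynomial time, sees only the test's decisions, and needs no description of the subgroups. The bound is optimal at $\delta=0$ and at every fixed $\delta>0$, and within a logarithmic factor in between.
- We determine the computational price of tolerance. An efficient test of exact agreement with $n$ patients yields efficient tests at all tolerances, and a finite-sample lower confidence bound on the maximum bias, with $O(n^{3/2})$ patients. Conversely, if one-way functions exist, there is a problem where tolerance leaves the statistical sample size at $\Theta(n)$ but raises the polynomial-time sample size from $\Theta(n)$ to $\Theta(n^{3/2}/\log n)$.

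## 2 Problem setting

The trial provides i.i.d. triples $(X,T,Y)$ of covariates $X\in\mathcal X$, a binary treatment randomized with known probability $\pi$, and a bounded outcome. Let $\tau^{\rm rct}(x)$ be the conditional average treatment effect. We condition on the observational data, so that the estimate $\tau^{\rm os}$ under examination is a fixed bounded function.

**Signal and bias.** Following [1], define
$$
\psi=Y\Big(\frac T\pi-\frac{1-T}{1-\pi}\Big)-\tau^{\rm os}(X),\qquad b(x)=\mathbb E[\psi\mid X=x]=\tau^{\rm rct}(x)-\tau^{\rm os}(x).
$$
We choose units so that $|\psi|\le1$. We call $(X,\psi)$ a *record* and denote its law by $Q$. Every law on $\mathcal X\times[-1,1]$ can occur: take $\tau^{\rm os}=0$, $\pi=1/2$ and $Y=(2T-1)\psi/2$. The same substitution lets us feed records to a test written for trial data.

### 2.1 Null hypothesis

Let $\mathcal C$ be any family of measurable subsets of $\mathcal X$, called subgroups. Write $Q(S)$ for the prevalence of $S$, and set
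$$
\Delta_p(Q)=\sup\big\{\,|\mathbb E[\psi\mid X\in S]|:\ S\in\mathcal C,\ Q(S)\ge p\,\big\},
$$
with $\sup\emptyset=0$. For a tolerance $\delta\ge0$ and a margin $\gamma>0$, we consider
$$
H_0:\ |b(X)|\le\delta\ \text{ almost surely},\qquad\qquad H_A:\ \Delta_p(Q)\ge\delta+\gamma .
$$

**Definition 1.** A *$(\delta,\gamma,p)$-test* with $n$ records is a randomized algorithm that receives $n$ i.i.d. records and errs with probability at most $1/4$ under every $Q$ in $H_0$ or $H_A$.

**Discussion of the hypotheses.** Our $H_0$ is the null of [1] with constant tolerance and all features included. Averaging $b$ over some features preserves the bound, so a test valid for their null with any feature subset is valid for ours. Power is required only against subgroups in $\mathcal C$. The test need not name a subgroup.

**Example 1: Unions of strata.** Take $\mathcal X=\{1,\dots,K\}$ and let $\mathcal C$ contain all subsets.

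**Example 2: Boxes.** Take several categorical features, such as hospital, diagnosis and medication. Let $\mathcal C$ contain the sets that restrict each feature to some of its levels.

### 2.2 Estimating the bias

**Definition 2.** A *$(\gamma,p)$-estimator* with $N$ records receives $N$ i.i.d. training records and a point $x$. It returns a random prediction $\hat b(x)$ in a fixed set $\mathcal V\subset[-1,1]$ of size $O(1/(p\gamma))$. For every $Q$, with probability at least $7/8$ over the training records,
$$
\big|\mathbb E[\psi-\hat b(X)\mid X\in S]\big|\le3\gamma\quad\text{for all }S\in\mathcal C\text{ with }Q(S)\ge2p, \tag{1}
$$
$$
\sum_{g\in\mathcal V}\big|\mathbb E\big[(\psi-g)\mathbf 1\{\hat b(X)=g\}\big]\big|\le p\gamma . \tag{2}
$$
The expectations are over a new record and the randomness of the prediction.

By (1), the corrected estimate $\tau^{\rm os}+\hat b$ is accurate in all these subgroups at once. By (2), it is calibrated, so patients for whom it predicts a large bias do have a large bias on average. The combination is known as calibrated multiaccuracy [6].

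## 3 Methodology

We first turn the test into a score on sequences of signs. We then forecast the signals one at a time while keeping this score small. Throughout the section, $\delta\in[0,1/4]$ and $\gamma,p\in(0,1/4]$, and we are given a $(\delta,\gamma,p)$-test with $n$ records. Put
$$
\zeta=\frac{p\gamma}{1000},\qquad N_\delta(n)=\min\big\{n^{3/2},\ \delta^{-2}n\log(2n)\big\},
$$
where $N_0(n)=n^{3/2}$. The letter $C$ denotes quantities bounded by a polynomial in $1/(p\gamma)$, independently of $n$, $\delta$, $\mathcal X$ and $\mathcal C$.

### 3.1 From a test to a score

A majority vote over $\lceil8\log(1/\zeta)\rceil$ runs has error at most $\zeta$. This amplified test uses $n'=n\lceil8\log(1/\zeta)\rceil$ records.

Given covariates $x\in\mathcal X^M$ and signs $w\in\{-1,1\}^M$, set $\lambda=8n'/M$ and simulate a trial as follows.

1. Independently for each $i$, choose a *cell* $(u_i,v_i)$, consisting of a weight $u_i\ge0$ and a mean $v_i\in[-1,1]$. With probability $1-\theta$ the cell is $(1,\ \delta+(1-\delta)w_i)$. Otherwise it is a *decoy*, drawn from a law $\mu_1$.
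2. For each $i$, generate $\mathrm{Poisson}(\lambda u_i)$ records. Each has covariate $x_i$ and, as its signal, an independent sign of mean $v_i$.
3. If there are fewer than $n'$ records, reject. Otherwise shuffle them and apply the amplified test to the first $n'$.

The *score* $F(x,w)$ is the probability of rejection. The decoys are chosen so that, for random signs, the simulated trial looks like one satisfying $H_0$.

**Lemma 1 (Properties of the score).** *For every $M\ge CN_\delta(n)$ there are explicit choices of $\theta$ and $\mu_1$ such that the following hold for all $x\in\mathcal X^M$.*

*(a) If $\varepsilon$ is uniform on $\{-1,1\}^M$, then $\mathbb E F(x,\varepsilon)\le3\zeta$.*

*(b) Let $S\in\mathcal C$ and $M_S=\#\{i:x_i\in S\}$. If $M_S\ge\frac32pM$ and $\sum_{i:x_i\in S}w_i\ge\frac75\gamma M_S$, then $F(x,w)\ge\frac12$.*

*(c) $F(x,\cdot)$ is an average of $[0,1]$-valued functions, each depending on at most $n'$ signs.*

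The proof is in Appendix A.1.

### 3.2 Forecasting against the score

Let $\mathcal V$ be the regular grid on $[-1,1]$ with spacing $1/\lceil1/\zeta\rceil$. For $g\in\mathcal V$, let $\omega_g$ be the piecewise linear function equal to $1$ at $g$ and $0$ at the other grid points. Then $\sum_g\omega_g(h)=1$ and $\sum_g g\,\omega_g(h)=h$. To cover bias of both signs, put $G(x,w)=F(x,w)+F(x,-w)$.

Given records $(x_i,\psi_i)_{i\le M}$, start from $R_g=0$ for all $g$ and do the following for $i=1,\dots,M$.

1. Estimate
$$
D_i=\mathbb E_\varepsilon\big[\varepsilon_i\,G(x,w_1,\dots,w_{i-1},\varepsilon_i,\dots,\varepsilon_M)\big]
$$
by the average $\hat D_i$ of $\lceil4M^2/\zeta^2\rceil$ independent simulations.
2. Form the piecewise linear function
$$
s_i(h)=\frac{\hat D_i}2+\frac{2\zeta}M\sum_g\omega_g(h)R_g .
$$
If $s_i(1)\ge0$, forecast $h_i=1$. Otherwise, if $s_i(-1)\le0$, forecast $h_i=-1$. Otherwise let $h_i$ be a zero of $s_i$.
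3. Read $\psi_i$. Draw a sign $w_i$ with mean $(\psi_i-h_i)/2$, and add $(\psi_i-h_i)\omega_g(h_i)$ to each $R_g$.

To predict at a new point, draw $I$ uniformly from $\{1,\dots,M\}$, replace $x_I$ by that point, and run the procedure until it produces $h_I$. Return $g$ with probability $\omega_g(h_I)$. The final estimator holds $\lceil\zeta^{-3}\rceil$ independent blocks of $M$ records and uses a random block for each prediction.

**Why not boosting?** The reduction of [5] extracts a predictor with advantage of order $1/n$ and boosts it for order $n^2$ rounds. Here, Lemma 1(b) holds for every sequence of signs, including the one that the forecaster builds adaptively from its residuals. A small final score therefore bounds the residuals in all subgroups after one pass through the data.

### 3.3 Theoretical guarantees

**Theorem 2 (From detection to estimation).** *For every family $\mathcal C$ and every $(\delta,\gamma,p)$-test with $n$ records, the procedure above, with a suitable $M$, is a $(\gamma,p)$-estimator with*
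$$
N\le C\min\big\{n^{3/2},\ \delta^{-2}n\log(2n)\big\}
$$
*records. Each prediction uses at most $CN^3$ calls to the test and a number of arithmetic operations polynomial in $N$.*

The proof is in Appendix A.2.

**Discussion of assumptions.** The theorem needs no smoothness, no structure on $\mathcal C$, and no knowledge of how the test works. It does need the test to work for all covariate distributions, because we run it on reweightings of the observed covariates.

**Using the trial alone.** The estimator can be run with $\tau^{\rm os}=0$, in which case it estimates the treatment effect itself. Consider treating the patients with $\hat b(X)>0$. By (2), the gain from this rule is at least $\mathbb E[\hat b(X)_+]-p\gamma$. By (1), it is therefore at least
$$
\sup_{S\in\mathcal C}\mathbb E\big[\tau^{\rm rct}(X)\mathbf 1_S(X)\big]-4\gamma-2p .
$$
So a trial that suffices for an efficient tolerant benchmark also suffices, after a logarithmic enlargement, to compute a rule that competes with the best subgroup rule without any observational data.

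### 3.4 Adding tolerance to a benchmark

An estimator gives back a test at every tolerance. With $\hat{\mathbb E}$ denoting the average over held-out records, define
$$
\hat W(c)=\max_{\sigma=\pm1}\hat{\mathbb E}\big[(\sigma\psi-c)\mathbf 1\{\sigma\hat b(X)>c\}\big],\qquad
\hat\delta=\sup\{c\in[0,1]:\hat W(c)>p\gamma/2\}.
$$

**Corollary 3 (From estimation to benchmarking).** *Take any $(\gamma,p)$-estimator and $C\log(2/\alpha)$ held-out records. For every $Q$,*
$$
\mathbb P\big(\hat\delta\le\|b\|_{L^\infty(Q)}\big)\ge1-\alpha,\qquad
\mathbb P\big(\hat\delta\ge\Delta_{2p}(Q)-4\gamma\big)\ge\tfrac78-\alpha .
$$
*For $\alpha=1/8$ and any $\delta'\in[0,1]$, rejecting when $\hat W(\delta')>p\gamma/2$ is a $(\delta',4\gamma,2p)$-test. In particular, a polynomial-time $(0,\gamma,p)$-test with $n$ records yields polynomial-time $(\delta',4\gamma,2p)$-tests with $Cn^{3/2}$ records.*

The proof is in Appendix A.3. As in [1], the bound $\hat\delta$ can be compared with the amount of bias that would overturn a conclusion of interest. Its coverage holds even if the original test fails to satisfy Definition 1.

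## 4 Optimality

In this section $\gamma,p\in(0,1/32]$ are fixed, and implied constants may depend on them. The proofs are in Appendix B.

### 4.1 The sample size of the reduction

**Proposition 4.** *For unions of $K$ strata and large $K$, every $(\gamma,p)$-estimator needs at least $K/2$ records. For every $\delta\in[0,1/4]$ there is a polynomial-time $(\delta,\gamma,p)$-test with*
$$
O\big(\min\{K^{2/3}+\delta^2K,\ K/\log K\}\big)
$$
*records, where the implied constant does not depend on $\delta$.*

Thus both $n^{3/2}$ at zero tolerance and $n\log n$ at fixed positive tolerance are necessary in Theorem 2, even with unlimited computation. Up to a logarithmic factor, the transition begins at $\delta\asymp n^{-1/4}$.

### 4.2 A computational gap caused by tolerance

**Theorem 5.** *Assume that there are one-way functions secure against polynomial-size circuits. Then there are families $\mathcal C_m$, whose subgroups have $O(m)$-bit descriptions and polynomial-time membership tests, for which the optimal sample size of a $(\delta,\gamma,p)$-test is as follows.*

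| | Unlimited time | Time polynomial in $m$ |
|---|---|---|
| $\delta=0$ | $\Theta(m)$ | $\Theta(m)$ |
| fixed $\delta\in(0,1/4]$ | $\Theta(m)$ | $\Theta(m^{3/2}/\log m)$ |

In this problem, neither tolerance nor efficiency changes the order of the sample size on its own. Together they raise its exponent to $3/2$. By Corollary 3, no larger exponent can occur, up to the stated changes in $\gamma$ and $p$. Some complexity assumption is unavoidable, since scanning $\mathcal C_m$ takes polynomial time if $\mathrm P=\mathrm{NP}$. Appendix B.3 obtains the same computational lower bound for boxes in four categorical features, under a noisy-XOR assumption.

## 5 Related work

**Benchmarking.** Hussain et al. [2] test exact agreement of conditional effects with a kernel statistic. De Bartolomeis et al. [1] add tolerance, a lower confidence bound on the bias, and a fitted function that indicates where the bias lies. Cui and Yang [7] assess a given estimate on a partition of the trial population. These works analyze particular tests. Theorem 2 shows that an estimate of the bias function can be extracted from every test satisfying Definition 1.

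**Reductions from learning to testing.** Vadhan [8] and Kothari and Livni [5] prove that efficient learning is polynomially equivalent to distinguishing structured labels from noise. The cubic bound of [5] needs a test for only one covariate distribution, so its hypothesis is weaker than ours. Daskalakis and Golowich [9] learn from an exact oracle that reports whether a data set can be fitted. Kearns et al. [10] relate agnostic learning to auditors that output a violated subgroup. Our contribution is the optimal sample overhead, starting from a test that returns one bit and may err.

**The statistical cost of tolerance.** For discrete distributions, testing exact closeness takes order $K^{2/3}$ samples [11, 12, 13], and estimating distance takes order $K/\log K$ [14, 15]. Intermediate tolerances are studied in [16, 17]. Blais, Ferreira Pinto and Harms [18] transfer lower bounds of this kind to distribution-free testing of many function classes. Beretta, Harms and Koch [19] show that testing and feature selection are statistically equivalent for juntas. These lower bounds are information-theoretic and do not turn an efficient test into an efficient estimator.

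**Ingredients of the proofs.** Masking light points with heavy ones comes from [11, 12], and matching moments of Poisson mixtures from [12, 14, 20]. Running a test on a randomly weighted finite set appears in [18]. Completing a sequence with random signs is the playout method of online learning [21, 22], and steering a conditional expectation bit by bit goes back to Santha and Vazirani [23]. The choice of $h_i$ is defensive forecasting [24], with the continuous calibration of [25]. Pseudorandomness has long been used to separate statistical from computational sample size [3, 4].

## 6 Limitations and future work

Definition 1 asks for finite-sample guarantees under every covariate distribution. The guarantees in [1] are asymptotic, and we do not claim that their kernel test meets this definition. The optimal efficient reduction for tests that have power under only one covariate distribution remains open.

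Our bounds are sharp in $n$, but we have not optimized their dependence on $p$ and $\gamma$. The constants and the running time are too large for direct use, and we report no experiments. We also treat the observational estimate as fixed, so its estimation error counts as bias, and all conclusions concern the trial population.

Finally, Corollary 3 pays $n^{3/2}$ however small the tolerance is. Proposition 4 suggests asking whether $O(n+\delta^2n^{3/2})$ records always suffice.

# Appendices

## A Methodology

### A.1 Proof of Lemma 1

Write $[z]$ for the point mass at $z$. Taking $C$ large ensures $\lambda\le1$. Along with $\theta$ and $\mu_1$, we construct a law $\mu_0$ on cells with $|v|\le\delta$. Define
$$
\nu_1=\frac{1-\theta}2\sum_{w=\pm1}\big[(1,\delta+(1-\delta)w)\big]+\theta\mu_1,\qquad
\nu_0=(1-\theta)\big[(1,\delta)\big]+\theta\mu_0 .
$$
Let $P_j$ be the joint law of the numbers of positive and negative records generated by a cell drawn from $\nu_j$. Steps 2 and 3 arrange that
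$$
\theta\,\mathbb E_{\mu_1}[1+u]\le\zeta,\qquad \mathrm{TV}\big(P_0^{\otimes M},P_1^{\otimes M}\big)\le\zeta . \tag{3}
$$

**Step 1: deducing the lemma from (3).** Given the cells and the total number of records, the shuffled records are i.i.d. Their law $Q_{u,v}$ picks an index $i$ with probability proportional to $u_i$ and returns $x_i$ with a sign of mean $v_i$.

*Part (a).* With uniform signs, the cells are i.i.d. from $\nu_1$. Replacing $\nu_1$ by $\nu_0$ changes the rejection probability by at most $\zeta$. Under $\nu_0$, the law $Q_{u,v}$ satisfies $H_0$, even if some covariates coincide. The amplified test then rejects with probability at most $\zeta$.

Each cell independently generates at least one record with probability at least $(1-\theta)(1-e^{-\lambda})\ge\lambda/4$. Since $M\lambda/4=2n'$, Chernoff's inequality bounds the probability of having fewer than $n'$ records by $e^{-n'/4}\le\zeta$. Adding the three terms proves (a).

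*Part (b).* Let $U$ be the sum of $1+u_i$ over the decoys. By (3) and Markov's inequality, $U\le4\zeta M$ with probability at least $3/4$. On this event,
$$
Q_{u,v}(S)\ge\frac{M_S-U}{M+U}\ge p
$$
and
$$
\sum_{i:x_i\in S}u_i(v_i-\delta-\gamma)\ \ge\ (1-\delta)\sum_{i:x_i\in S}w_i-\gamma M_S-2U\ \ge\ \frac{\gamma M_S}{20}-8\zeta M\ \ge\ 0 .
$$
Hence $Q_{u,v}$ satisfies $H_A$, and $F(x,w)\ge\frac34(1-\zeta)\ge\frac12$.

*Part (c).* The decoys, the number of records in each cell and the shuffle are drawn independently of $w$. Given these, the rejection probability depends only on the signs of the cells that supply the first $n'$ records.

**Step 2: decoys for $M\ge Cn^{3/2}$.** Take $\theta=\zeta\lambda/2$ and $\mu_0=\mu_1=[(1/\lambda,\delta)]$. The first inequality in (3) holds because $\lambda\le1$.

Suppose that a cell which is not a decoy generates $k$ signs. Under $\nu_0$ they are independent with mean $\delta$. Under $\nu_1$ their law is an equal mixture of the product laws with means $\delta\pm(1-\delta)$. The $\chi^2$-divergence of the second law from the first is
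$$
\frac{(1+r)^k+(1-r)^k}2-1,\qquad r=\frac{1-\delta}{1+\delta}.
$$
This vanishes for $k\le1$ and is always at most $2^k$.

The decoys contribute equally to $P_0$ and $P_1$. They give total count $k$ probability $\theta e^{-1}/k!$, with independent signs of mean $\delta$. Keeping only this contribution in the denominator,
$$
\chi^2(P_1\|P_0)\le\sum_{k\ge2}\frac{(\lambda^k/k!)^2\,2^k}{\theta e^{-1}/k!}\le\frac{e^3\lambda^4}{\theta}\le\frac{41\lambda^3}{\zeta}.
$$
By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the square of the total variation distance in (3) is at most
$$
\frac{41M\lambda^3}{2\zeta}=\frac{41(8n')^3}{2\zeta M^2}.
$$
This is at most $\zeta^2$ when $M\ge Cn^{3/2}$.

**Step 3: decoys for $M\ge C\delta^{-2}n\log(2n)$.** We may assume $\delta^{-2}\log(2n)\le\sqrt n$, since otherwise Step 2 applies. Put
$$
t=\frac{1600}{\delta^2\zeta},\qquad L=\big\lceil\log_2(M/\zeta)\big\rceil .
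$$
As $\log(1/\delta)=O(\log(2n))$, a large enough $C$ gives $M\ge128e\,t\,n'L$. Equivalently,
$$
8e\lambda Lt\le\tfrac12 . \tag{4}
$$

*Coordinates.* Describe a cell by $(a,a')$, where $a+a'=u$ and $\delta(a-a')=uv$. Every point with $a,a'\ge0$ describes a cell with $|v|\le\delta$; at the origin we take $v=0$. The cell $(1,\delta)$ becomes $(1,0)$. The cells $(1,\delta\pm(1-\delta))$ become $(1\pm\xi,\mp\xi)$, where $\xi=(1-\delta)/(2\delta)$.

*Extrapolation in one variable.* Let $t_0,\dots,t_L$ be the extremal points of the Chebyshev polynomial $T_L$, mapped affinely onto $[t,(1+L^2)t]$. Let $\ell_0,\dots,\ell_L$ be their Lagrange polynomials. For complex $|z|\le t$ we have $|z-t_j|\le t+t_j$, and hence $|\ell_j(z)|\le|\ell_j(-t)|$. The numbers $\ell_j(-t)$ alternate in sign, so interpolating $T_L$ gives
$$
\sum_j|\ell_j(z)|\le\sum_j|\ell_j(-t)|=T_L(1+4/L^2)\le\cosh\sqrt8<9 .
$$
Define the complex measure
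$$
\Lambda_z=[0]+\sum_j\frac{z\,\ell_j(z)}{t_j}\big([t_j]-[0]\big).
$$
For a polynomial $q$ of degree at most $L$, interpolating $(q(a)-q(0))/a$ shows that $\int q\,d\Lambda_z=q(z)$. Also, for $|z|\le t$,
$$
\int(1+a/t)\,d|\Lambda_z|\le1+\sum_j|\ell_j(z)|\,\frac t{t_j}\Big(2+\frac{t_j}t\Big)\le28 .
$$

*Cancelling the first-order term.* Consider
$$
\Sigma(z)=\tfrac12\big(\Lambda_{1+z}\otimes\Lambda_{-z}+\Lambda_{1-z}\otimes\Lambda_z\big)-\Lambda_1\otimes\Lambda_0 .
$$
This is a polynomial in $z$ with values in the measures on $\{0,t_0,\dots,t_L\}^2$. Give that space the norm $\|\sigma\|=\int(1+u/t)\,d|\sigma|$. Since $1+u/t\le(1+a/t)(1+a'/t)$, we have $\|\Sigma(z)\|\le2\cdot28^2=1568$ for $|z|\le t/2$.

The polynomial $\Sigma$ is even and vanishes at $0$. The maximum principle for $\Sigma(z)/z^2$ gives $\|\Sigma(\xi)\|\le1568(2\xi/t)^2$. Thus the real measure $\sigma=\Sigma(\xi)$ satisfies
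$$
\int(1+u)\,d|\sigma|\le t\|\sigma\|\le\frac{1568}{\delta^2t}\le\zeta . \tag{5}
$$
For every polynomial $q$ of degree at most $L$ in $(a,a')$,
$$
\int q\,d\sigma=\frac{q(1+\xi,-\xi)+q(1-\xi,\xi)}2-q(1,0). \tag{6}
$$
Taking $q=1$ and $q=a'^2$ shows that the positive and negative parts $\sigma_\pm$ have the same mass $\kappa>0$. Set
$$
\theta=\frac\kappa{1+\kappa},\qquad\mu_0=\frac{\sigma_+}\kappa,\qquad\mu_1=\frac{\sigma_-}\kappa .
$$
Then (5) gives the first inequality in (3). By (6), $\nu_0$ and $\nu_1$ have equal moments of degree at most $L$ in $(a,a')$.

*From moments to total variation.* All cells have $u\le4L^2t$. Fix an event for the pair of counts, and let $f(s)$ be its probability under the cell $(su,v)$. The counts are independent Poisson variables with means $s\lambda u(1\pm v)/2$. Differentiating a Poisson expectation in its mean takes a forward difference of the integrand, so $|f^{(k)}(s)|\le(2\lambda u)^k$.

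The degree-$L$ Taylor polynomial of $f$ at $0$, evaluated at $1$, is a polynomial of degree at most $L$ in $(a,a')$. It therefore has the same expectation under $\nu_0$ and $\nu_1$. By (4), the remainder is at most
$$
\frac{(8\lambda L^2t)^{L+1}}{(L+1)!}\le(8e\lambda Lt)^{L+1}\le2^{-L-1}.
$$
Hence $\mathrm{TV}(P_0,P_1)\le2^{-L}\le\zeta/M$, which proves the second inequality in (3). All nodes and weights are given by explicit formulas and can be computed in polynomial time. ∎

### A.2 Proof of Theorem 2

Take $M=\lceil CN_\delta(n)\rceil$, with $C$ large enough that Lemma 1 applies and $M\ge\zeta^{-3}$. Note that $|\mathcal V|\le3/\zeta$.

**Step 1: controlling the score and the calibration.** Fix the records of one block. Let
$$
G_i=\mathbb E_\varepsilon G(x,w_1,\dots,w_i,\varepsilon_{i+1},\dots,\varepsilon_M),\qquad
\Phi_i=G_i+\frac\zeta M\sum_gR_g^2,
$$
where the $R_g$ take their values after round $i$. Lemma 1(a) gives $\Phi_0\le6\zeta$. Moreover $G_i=G_{i-1}+w_iD_i$. Each simulation used for $\hat D_i$ is bounded by $2$ in absolute value, so $\mathbb E|\hat D_i-D_i|\le\zeta/M$.

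The choice of $h_i$ ensures that $(y-h_i)s_i(h_i)\le0$ for every $y\in[-1,1]$. Condition on the past and on $\hat D_i$, and use $\sum_g\omega_g^2\le1$. This gives
$$
\mathbb E[\Phi_i-\Phi_{i-1}\mid\cdot\,]\le(\psi_i-h_i)s_i(h_i)+\frac{\psi_i-h_i}2(D_i-\hat D_i)+\frac{4\zeta}M
\le|D_i-\hat D_i|+\frac{4\zeta}M .
$$
Summing over $i$ yields $\mathbb E\Phi_M\le11\zeta$. Both terms of $\Phi_M$ are nonnegative, so at the end of the run
$$
\mathbb P\big(G(x,w)\ge\tfrac12\big)\le22\zeta,\qquad\sum_g\mathbb ER_g^2\le11M . \tag{7}
$$

**Step 2: predicting a new record.** From now on, expectations also cover the i.i.d. block. The forecast $h_i$ uses the covariates and the earlier signals, but not $\psi_i$. Let $(X,\psi)$ be a new record and $h$ its forecast before rounding. Then $(X,\psi,h)$ has the same law as $(x_I,\psi_I,h_I)$ in a run on the unmodified block.

Fix $S\in\mathcal C$ with $Q(S)\ge2p$. Chebyshev's inequality gives $\mathbb P(M_S<\frac32pM)\le8/(pM)\le\zeta$. If $M_S\ge\frac32pM$ and $G(x,w)<\frac12$, then Lemma 1(b), applied to $w$ and to $-w$, gives
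$$
\Big|\sum_{i:x_i\in S}w_i\Big|\le\tfrac75\gamma M_S .
$$
Rounding is unbiased, and $w_i$ has conditional mean $(\psi_i-h_i)/2$. Therefore, by (7),
$$
\big|\mathbb E[(\psi-\hat b(X))\mathbf 1_S(X)]\big|=\frac2M\Big|\mathbb E\sum_{i:x_i\in S}w_i\Big|\le\frac{14}5\gamma\,Q(S)+46\zeta . \tag{8}
$$
Rounding moves a forecast by at most $\zeta$. By (7) and Cauchy–Schwarz,
$$
\sum_g\big|\mathbb E[(\psi-g)\mathbf 1\{\hat b(X)=g\}]\big|\le\zeta+\frac1M\sum_g\mathbb E|R_g|\le\zeta+\sqrt{\frac{11|\mathcal V|}M}\le7\zeta . \tag{9}
$$

**Step 3: conditioning on the training records.** Let $\rho_j(x)$ be the probability vector of the prediction at $x$, given block $j$. Let $\bar\rho$ be the average over the $k=\lceil\zeta^{-3}\rceil$ blocks. The blocks are independent, so
$$
\mathbb E\int\|\bar\rho(x)-\mathbb E\rho_1(x)\|_1\,dQ\le\sqrt{|\mathcal V|/k}\le2\zeta .
$$
With probability at least $7/8$, the integral is at most $16\zeta$.

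On this event, conditioning on the training records changes the left side of (8) by at most $16\zeta$, simultaneously for all $S$. It changes the left side of (9) by at most $32\zeta$. Since $62\zeta\le\gamma Q(S)/5$ and $39\zeta\le p\gamma$, we obtain (1) and (2).

The estimator uses $N=kM$ records. A prediction takes at most $M$ rounds, each with $O(M^2\zeta^{-2}\log(1/\zeta))$ calls to the test. ∎

### A.3 Proof of Corollary 3

Condition on the training records, and let $W(c)$ be the population version of $\hat W(c)$. As $c$ and $\sigma$ vary, there are $O(|\mathcal V|)$ different events $\{\sigma\hat b(X)>c\}$. Apply Hoeffding's inequality to the indicator of each event and to its product with $\psi$. With probability at least $1-\alpha$,
$$
\sup_{c\in[0,1]}|\hat W(c)-W(c)|\le p\gamma/3 .
$$

Given $X$, the prediction is independent of $\psi$. Hence $W(c)\le0$ whenever $c\ge\|b\|_{L^\infty(Q)}$.

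Now suppose that (1) and (2) hold and that $0\le c\le\Delta_{2p}(Q)-4\gamma$. By (2),
$$
W(c)\ge\max_\sigma\mathbb E(\sigma\hat b(X)-c)_+-p\gamma .
$$
By (1), applied to subgroups approaching the supremum in $\Delta_{2p}(Q)$, the maximum is at least $2p\gamma$. Thus $W(c)\ge p\gamma$.

These two bounds prove the claims about $\hat\delta$ and about the test. The last claim follows from Theorem 2 with $\delta=0$. ∎

## B Optimality

### B.1 Proof of Proposition 4

**Estimation.** Let $X$ be uniform and $\psi=z_X$, where $z$ is uniform on $\{-1,1\}^K$. With probability $1-o(1)$, both $\{z=1\}$ and $\{z=-1\}$ have prevalence at least $2p$. In that case (1) implies $\mathbb E[\psi\hat b(X)]\ge1-3\gamma$. Averaging over $z$ and the training records,
$$
\mathbb E[\psi\hat b(X)]\ge\tfrac78(1-3\gamma)-\tfrac18-o(1)>\tfrac12
$$
for large $K$. In a stratum with no training record, the prediction is independent of $z_X$. The left side is therefore at most $N/K$.

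**Testing with $O(K/\log K)$ records.** We use the following result [14, 15]. At any fixed accuracy and confidence, the $\ell_1$ distance between two unknown distributions on $K$ points can be estimated in polynomial time from $O(K/\log K)$ samples of each.

From a record, draw a sign with mean $(\psi-\delta)/2$. Let $A_\pm$ be the law of the variable that equals $X$ if the sign is $\pm1$, and equals an extra symbol otherwise. Then
$$
2\|A_+-A_-\|_1=\mathbb E|b(X)-\delta|+|\mathbb E\psi-\delta| .
$$
Since $\mathbb E\psi$ is easily estimated, we can estimate $\mathbb E(b(X)-\delta)_+$ to any fixed accuracy. The same applies with $-\psi$ in place of $\psi$. This gives $\mathbb E(|b(X)|-\delta)_+$, which is zero under $H_0$ and at least $p\gamma$ under $H_A$.

**Testing with $O(K^{2/3}+\delta^2K)$ records.** Split the $n_x$ records in stratum $x$ into $\lfloor n_x/2\rfloor$ disjoint pairs, in order of arrival. Let $Z$ be the sum, over all pairs, of the product of the two signals.

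Given the covariates, $Z$ has mean $\sum_x\lfloor n_x/2\rfloor b(x)^2$ and variance at most $n/2$. Changing one covariate changes this mean by at most $1$. The Efron–Stein inequality then gives $\operatorname{Var}Z\le n$. Under $H_0$ we have $\mathbb EZ\le n\delta^2/2$, so rejecting when $Z>n\delta^2/2+2\sqrt n$ has level $1/4$.

Under $H_A$ we have $\sum_xq_xb(x)^2\ge p\gamma^2$, where $q_x$ is the prevalence of stratum $x$. The strata with $q_x\ge p\gamma^2/(2K)$ contribute at least $p\gamma^2/2$ to this sum. Also,
$$
\mathbb E\lfloor n_x/2\rfloor\ge\frac{nq_x}3\big(1-(1-q_x)^{n-1}\big).
$$
Hence $\mathbb EZ\ge c\,n\min\{1,n/K\}$ for some $c=c(p,\gamma)>0$.

If $\delta^2\le c$, taking $n$ to be a large multiple of $K^{2/3}+\delta^2K$ makes this exceed $n\delta^2/2+4\sqrt n$. Chebyshev's inequality then gives power $3/4$. If $\delta^2>c$, the previous test already uses $O(\delta^2K)$ records. ∎

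### B.2 Proof of Theorem 5

Let $K=\lceil m^{3/2}\rceil$ and $\mathcal X=\{1,\dots,K\}$. We use two polynomial-time generators with outputs in $\{-1,1\}^K$.

- By [26], there is a generator with an $m$-bit seed whose output polynomial-size circuits cannot distinguish from uniform.
- By [27], there is a generator with an $O(m)$-bit seed for which every nonempty product of coordinates has expectation at most $2^{-m}$ in absolute value.

Let $w$ be the coordinatewise product of their outputs on independent seeds. Let $\mathcal C_m$ consist of the sets $\{i:w_i=1\}$, over all pairs of seeds. Then $\log|\mathcal C_m|=O(m)$.

The vector $w$ inherits both properties. It is pseudorandom, and by Parseval's identity any $m$ of its coordinates are within $2^{-m/2}$ of uniform in total variation. By Chebyshev's inequality, at least $K/4$ coordinates equal $1$ with probability $1-o(1)$.

**Upper bounds.** With unlimited time, reject when
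$$
\max_{S\in\mathcal C_m,\ \sigma=\pm1}\hat{\mathbb E}\big[(\sigma\psi-\delta)\mathbf 1_S(X)\big]\ge p\gamma/2 .
$$
By Hoeffding's inequality and a union bound, $O(m)$ records suffice. Proposition 4 gives the two polynomial-time upper bounds, since every member of $\mathcal C_m$ is a union of strata.

**Lower bounds.** Take any $(\delta,\gamma,p)$-test with $n$ records, and suppose that $CN_\delta(n)\le K$. Apply Lemma 1 with $M=K$ and $x=(1,\dots,K)$. Part (b), with $S=\{i:w_i=1\}$, and part (a) give
$$
\mathbb EF(x,w)\ge\tfrac12-o(1),\qquad\mathbb EF(x,\varepsilon)\le3\zeta . \tag{10}
$$

If $n\le cm$ for a small constant $c>0$, then $Cn^{3/2}\le K$ and $n'\le m$. By part (c), the two expectations in (10) differ by at most $2^{-m/2}$, a contradiction. This proves the lower bound $\Omega(m)$ in all four cases.

Finally, fix $\delta>0$ and suppose that a polynomial-time test has $n\le cK/\log K$. For small $c=c(\delta,p,\gamma)$, we again have $CN_\delta(n)\le K$. The simulation of Section 3.1 runs in polynomial time, and rounding its probabilities to polynomially many bits has a negligible effect. By (10), it distinguishes $w$ from uniform with constant advantage, contradicting pseudorandomness. Hence $n=\Omega(m^{3/2}/\log m)$. ∎

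### B.3 Boxes in four categorical features

Draw $K=\lceil m^{3/2}\rceil$ uniform profiles $x_i\in\{1,\dots,m\}^4$ and four uniform sign tables $z_1,\dots,z_4$. Let $w_i$ be $\prod_jz_j(x_{ij})$, flipped independently with probability $0.1$. We assume the following four-partite version of the noisy-XOR conjecture [28]: given the profiles, polynomial-size circuits cannot distinguish $w$ from uniform signs.

Consider algorithms that receive the list of profiles and must be $(\delta,\gamma,p)$-tests for boxes, for all covariate distributions on that list. There are at most $2^{4m}$ boxes, so the scan in Appendix B.2 needs $O(m)$ records at every tolerance. By Proposition 4, $O(m)$ records also suffice in polynomial time when $\delta=0$.

With probability $1-o(1)$, the box $\{x:z_j(x_j)=1\text{ for all }j\}$ contains a fraction $1/16+o(1)$ of the profiles, and $w$ has average $0.8+o(1)$ on it. Since $\gamma,p\le1/32$, Lemma 1 gives (10) whenever $CN_\delta(n)\le K$. Under the assumption, every polynomial-time test with fixed $\delta\in(0,1/4]$ therefore needs $\Omega(m^{3/2}/\log m)$ records.
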